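# A Short Proof of the Collision Resolution Bound for Multi-player Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-player bandits without collision information, a player cannot tell an unavailable arm from a contested one. Nisioti et al. (2021) address this with a collision resolution (CR) mechanism. They bound its failure probability for $M$ players by the asymptotic value plus a term of order $M^{-1/2}$. We prove this bound using two elementary lemmas and one application of McDiarmid's inequality. The proof allows arbitrary arm availabilities, needs no bound on the number of players sharing an arm, and gives explicit constants. We also show that the numerical value originally quoted for the concentration constant cannot hold in general.

## 1. Introduction

In a multi-player multi-armed bandit, $M$ players repeatedly choose among $K$ arms, and players who choose the same arm receive nothing from it. In the *no-sensing* setting they are not told that they collided. The CR mechanism of Nisioti et al. (2021) separates the players by having each one pull a random set of arms until one of them pays, and then keep only that arm.

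The main guarantee for this mechanism is their Theorem 4.1, whose proof follows the analysis of low-density parity-check codes. It first estimates, level by level, the probability of a cycle near a player. One martingale then controls the number of players with cycle-free neighborhoods, and a second controls the failures among those players. These steps treat the degrees of the arms as bounded, although any number of players may choose the same arm.

This leads to the question we study: *can the bound be proved without tracking cycles in the random graph and without controlling the degrees of its arms?* Two observations suffice.

- **The mean.** Label a Poisson tree at random. Every outcome without a repeated label is almost as likely to occur as the neighborhood of a player. A birthday bound then places the failure probability within $O(1/M)$ of its limit (Lemma A.1).
- **The fluctuations.** An arm resolves at most one player, however many players pull it. One player can therefore cause only a bounded number of failures, on every graph (Lemma B.1).

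Section 4 states the theorem and deduces it from these lemmas, which are proved in Appendices A and B. Appendix C contains complements that the proof does not use.

## 2. Related Work

The CR mechanism is a parallel peeling process, of the kind used in erasure decoding and random access (Liva, 2011). Its asymptotic analysis goes back to the AND-OR trees of Luby et al. (1998). The finite-size argument followed by Nisioti et al. (2021) is due to Luby et al. (2001) and Richardson and Urbanke (2001), and concerns graphs with bounded degrees on both sides.

Unbounded degrees are commonly handled by truncation. Jiang et al. (2013) condition on all neighborhoods being small, and then couple a neighborhood with a Poisson tree node by node, using Le Cam's theorem. Their error is $\mathrm{polylog}(n)/n$ on $n$ vertices. For a related decoder, Häger et al. (2015) bound the maximum degree and apply the method of typical bounded differences. Our proof needs neither truncation nor a sequential coupling.

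The closest earlier argument is that of Aronshtam and Linial (2012, Section 4.2), on collapses of random simplicial complexes. They obtain bounded differences from the fact that a free face collapses only one top-dimensional face. **Lemma B.1 is their counting argument**, adapted to unequal degrees and unavailable arms. Their estimate of the mean truncates degrees and has error $o(1)$, whereas the present theorem requires $O(1/M)$.

Computing the probability of each tree is also a familiar route to local limits (van der Hofstad, 2024, Chapter 2). Lemma A.1 uses a one-sided version of that computation, so that all error terms are estimated on the tree, where the labels are independent. Our contribution is the short, complete proof that these ideas yield once the availabilities are assigned to the players.

## 3. Bandit model

The players are $[M]=\{1,\dots,M\}$ and the arms are $[K]$. At each iteration, arm $k$ is available with probability $\mu_k\in[0,1]$, independently across arms and iterations. A player may pull several arms. An arm rewards a player when it is available and that player is the only one pulling it.

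The degree distribution is $\Lambda(x)=\sum_{d=1}^D\Lambda_dx^d$, where $D\le K$. We write

$$\bar\Lambda=\sum_d d\Lambda_d,\qquad \lambda_d=\frac{d\Lambda_d}{\bar\Lambda},\qquad c=\frac{M\bar\Lambda}{K}.$$

Thus $c$ is the mean degree of an arm. The *asymptotic setting* is the limit $M,K\to\infty$ in which $\Lambda$, the load $M/K$ and the proportion of arms with each mean stay fixed.

## 4. The collision resolution mechanism

A CR round lasts $t=I_{\max}\ge1$ iterations. Each player $m$ independently does the following.

1. Draw $d$ from $\Lambda$, and then a uniformly random set $S_m$ of $d$ arms.
2. Pull all of $S_m$ at each iteration until some arm gives a reward.
3. From then on, pull only one of the arms that gave this reward.

A player who reaches step 3 is *resolved*. The round *fails* for those who are unresolved at its end. Let $Z$ be the fraction of players for whom it fails, and set

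$$L=1+D\sum_{i=0}^{t-1}(D-1)^i,\qquad R=D(1+c),\qquad \gamma=\Big(\sum_{i=1}^{t+1}R^i\Big)^2,$$

with the convention $0^0=1$.

**Theorem 4.1.** *Let $q$ be the probability that a round of $t$ iterations fails for a player in the asymptotic setting. For $\delta\in(0,1)$ and $0<\eta\le1/(2L^2)$, put*

$$\alpha=\sqrt{\frac{-\ln\delta}{\eta M}},\qquad p_f=q+\alpha .$$

*If $M>2\gamma/\alpha$, then the round fails for any given player with probability at most $p_f$, and*

$$\mathbb P(Z>p_f)\le\delta .$$

*The last inequality also holds with $Z$ replaced by $\mathbb E[Z\mid S_1,\dots,S_M]$, the failure probability of a random player on the realized graph.*

The condition $M>2\gamma/\alpha$ is the one that Nisioti et al. (2021) impose immediately after their statement.

We first describe the round as a function of one independent input per player. A resolved player keeps an arm that nobody else was pulling. Since the pulled sets only shrink, it never obstructs anyone again. It is therefore enough to follow the set $U_s$ of players who are unresolved after $s$ iterations.

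The availability of an arm matters only when exactly one unresolved player pulls it, and that player is determined by the past. We may thus let that player toss the coin, without changing the joint law of the sets $S_m$ and $U_s$. Formally, the input $X_m$ of player $m$ consists of $S_m$ and independent Bernoulli$(\mu_k)$ coins $y_{m,k}(s)$, for $k\in[K]$ and $s\le t$. Starting from $U_0=[M]$, a player $j\in U_{s-1}$ leaves at iteration $s$ exactly when

$$\text{some }k\in S_j\text{ has }y_{j,k}(s)=1\text{ and lies in no }S_i\text{ with }i\in U_{s-1}\setminus\{j\}.\tag{1}$$

We use the inequality of McDiarmid (1989): if $F$ is a function of independent inputs, and changing input $i$ changes $F$ by at most $b_i$, then for every $u>0$,

$$\mathbb P(F-\mathbb EF\ge u)\le\exp\Big(-2u^2\Big/\sum_i b_i^2\Big).$$

*Proof of Theorem 4.1.* By symmetry, each player fails with probability $\mathbb EZ$. Lemma A.1 gives

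$$\mathbb EZ\le q+\gamma/M<q+\alpha/2,$$

which proves the first claim.

By Lemma B.1, whatever $X_m$ is, the number of failures exceeds the number without player $m$ by an amount in $[0,L]$. Changing $X_m$ therefore changes $Z$ by at most $L/M$. Hence

$$\mathbb P(Z>p_f)\le\mathbb P(Z-\mathbb EZ\ge\alpha/2)\le e^{-M\alpha^2/(2L^2)}\le\delta .$$

Averaging over the coins preserves the bounded differences, which gives the last claim. □

**The constant $\eta$.** Lemma B.3 of Nisioti et al. (2021) asserts concentration for some constant $\eta$, which Theorem 4.1 supplies. At the end of its proof, they borrow from coding theory the value $1/(544\,\bar\Lambda^{2t-1}c^{2t})$. The first claim of our theorem holds for this value too, since its proof works for every $\eta>0$. The tail bound is false in general with this value, as Proposition C.1 shows.

If $\bar\Lambda$ is replaced by $D$ in their formula, our constant is at least as good whenever $c\ge1$ and $D\le68$, because $L\le1+D^t$. Their applications have $D\le8$.

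**The condition on $M$.** The original $\gamma$ is computed as though arm degrees were bounded, while ours involves only their mean. For $\delta\le1/e$, the condition can be dropped by taking $\eta=1/(2\gamma)$, which is at most $1/(2L^2)$. Indeed, the theorem is trivial if $\alpha\ge1$, and otherwise $\alpha>\alpha^2\ge2\gamma/M$.

## 5. Discussion

The failure bound rests on a comparison with a randomly labelled tree and on the fact that an arm resolves only one player. The stability condition of density evolution is relevant to whether $q$ is small, but the bound holds without it. The concentration constant $1/(2L^2)$ is independent of the load, the number of arms and their availabilities.

As in the earlier analyses, the constants can grow exponentially with the length of the round. The bound is therefore mainly informative when there are many players.

## A. Neighborhoods in the Bipartite Graph

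Let $J_0=\{1\}$, and let $J_{i+1}$ consist of all players who share an arm with a member of $J_i$, including those members themselves. The *neighborhood* of player 1 is the family $\mathcal N=(S_j)_{j\in J_t}$.

By (1) and induction on $s$, deleting the players outside $J_t$ does not change $U_s\cap J_{t-s}$. So, given $\mathcal N=H$, player 1 fails with the same probability $f(H)$ as in a round run on $H$ alone.

We compare $\mathcal N$ with a random tree $\mathcal T$, built from the following independent choices.

- The root is a player of generation 0. It has $d$ child arms with probability $\Lambda_d$.
- Each child arm of a player of generation $i<t$ has a Poisson$(c)$ number of child players, of generation $i+1$. We call these arms *inner*.
- Each player other than the root has $d-1$ child arms with probability $\lambda_d$.
- The root has label 1. The other players receive uniform labels in $[M]$, and the arms receive uniform labels in $[K]$.

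In a round run on $\mathcal T$, distinct nodes act as distinct players or arms, and an arm with label $k$ has mean $\mu_k$.

**Lemma A.1.** *Let $q_{\mathcal T}$ be the probability that a round of $t$ iterations on $\mathcal T$ fails for the root. Then*

$$|\mathbb EZ-q_{\mathcal T}|\le\gamma/M .$$

*In particular, the asymptotic failure probability $q$ exists and equals $q_{\mathcal T}$.*

*Proof.* Call $\mathcal T$ *proper* if no two players and no two arms share a label. We identify a proper tree with the family $H=(S_j)_{j\in J}$ that lists the arm labels adjacent to each player label. Fix such an $H$, with $a$ inner arms, and put $w_d=\Lambda_d\,d!/K^d$.

The root of $\mathcal T$ receives a specified set of $d$ arm labels with probability $w_d$. Now classify the children of an inner arm by their own label and the labels of their child arms. The class counts are independent Poisson variables whose means sum to $c$. A class with a specified player label and a specified set of $d-1$ distinct arm labels has mean

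$$c\cdot\frac1M\cdot\lambda_d\,\frac{(d-1)!}{K^{d-1}}=w_d .$$

Therefore

$$\mathbb P(\mathcal T=H)=e^{-ca}\prod_{j\in J}w_{|S_j|}.$$

In the actual system, $\mathcal N=H$ whenever the players in $J$ draw their prescribed sets and all other players avoid the $a$ inner arms. A prescribed set of size $d$ has probability $\Lambda_d/\binom Kd\ge w_d$. A player meets the inner arms with probability at most $a\bar\Lambda/K=ca/M$. So if $ca\le M$,

$$\mathbb P(\mathcal N=H)\ \ge\ \Big(1-\frac{ca}M\Big)^M\prod_{j\in J}w_{|S_j|}\ \ge\ \Big(1-\frac{c^2a^2}M\Big)\mathbb P(\mathcal T=H).\tag{2}$$

The second step uses $\big((1-x)e^x\big)^M\ge(1-x^2)^M\ge1-Mx^2$ for $x\in[0,1]$. If $ca>M$, the last expression in (2) is nonpositive, so it is still a lower bound for $\mathbb P(\mathcal N=H)$.

Multiplying by $f(H)$ and summing over proper $H$ gives $\mathbb EZ\ge q_{\mathcal T}-\varepsilon$, where

$$\varepsilon=\mathbb P(\mathcal T\text{ is not proper})+c^2\,\mathbb E[a^2]/M$$

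and $a$ now counts the inner arms of $\mathcal T$. The same sum with $1-f(H)$ gives $1-\mathbb EZ\ge1-q_{\mathcal T}-\varepsilon$. It remains to show that $\varepsilon\le\gamma/M$.

If $\mathcal T$ has $n$ players, it has at most $Dn$ arms. A union bound over pairs of labels, together with $1/K\le c/M$, gives

$$\varepsilon\le\Big(\frac1{2M}+\frac{D^2}{2K}+\frac{c^2D^2}M\Big)\mathbb E[n^2]\le\frac{R^2}{M}\,\mathbb E[n^2].$$

Let $n_i$ be the number of players of generation $i$. Given these players and their arms, $n_{i+1}$ is Poisson with mean at most $cDn_i$. Thus

$$\mathbb E[n_{i+1}^2]\le(cD+c^2D^2)\,\mathbb E[n_i^2]\le R^2\,\mathbb E[n_i^2].$$

The triangle inequality in $L^2$ now gives $\mathbb E[n^2]^{1/2}\le\sum_{i=0}^tR^i$, so $\varepsilon\le\gamma/M$.

Finally, $q_{\mathcal T}$ and $\gamma$ stay fixed in the asymptotic setting, so $q=q_{\mathcal T}$. □

## B. Sensitivity of the CR mechanism

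The next lemma is deterministic and applies to every graph. It adapts the argument of Aronshtam and Linial (2012, Section 4.2).

**Lemma B.1.** *For any inputs, adding one player increases the number of failures by at least $0$ and at most $L$.*

*Proof.* Let $U_s$ and $U'_s$ be the unresolved sets without and with the new player $m$. Then $U_s\subseteq U'_s$ by induction, since a member of $U_{s-1}$ that satisfies (1) in the larger set $U'_{s-1}$ also satisfies it in $U_{s-1}$.

For each player $j$ that leaves $U$, choose an arm $k_j$ witnessing (1). **These arms are distinct:** when $j$ leaves, no other unresolved player has $k_j$ in its set, so nobody else can use that arm then or later.

Say that $j$ is *delayed at iteration $s$* if it leaves $U$ at iteration $s$ but still belongs to $U'_s$. Declare $m$ delayed at iteration 0. Every member of $U'_t\setminus U_t$ is delayed at some iteration $s\le t$.

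Suppose $j$ is delayed at iteration $s\ge1$. Its coins are the same in both systems, so some other player $i\in U'_{s-1}$ must have $k_j\in S_i$. By the choice of $k_j$, we have $i\notin U_{s-1}$. Hence $i$ was delayed at an earlier iteration. Choose one such $i$ as the parent of $j$.

This arranges the delayed players in a tree with root $m$ and depth at most $t$. The children $j$ of a player $i$ use distinct arms $k_j\in S_i$. So $m$ has at most $D$ children. Every other delayed player $i$ has at most $D-1$, because $k_i$ is already used. The tree therefore has at most $1+D\sum_{r=0}^{t-1}(D-1)^r=L$ nodes. □

## C. Complements on the constants

### C.1. Computing $q$

While a player of $\mathcal T$ is unresolved, none of its arms can reward anyone else. Until it is resolved, the players immediately below it therefore evolve independently, each as the root of its own subtree. Let $x_s$ be the probability that such a subtree root is unresolved after $s$ iterations, so that $x_0=1$.

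By Poisson thinning, all children of an arm are resolved after $s$ iterations with probability $e^{-cx_s}$. The arm can then reward its parent after an independent wait, which equals $r\ge1$ with probability $g_r=\frac1K\sum_k\mu_k(1-\mu_k)^{r-1}$. Writing $\lambda(z)=\sum_d\lambda_dz^{d-1}$, we obtain

$$p_s=1-\sum_{r=1}^sg_r\,e^{-cx_{s-r}},\qquad x_s=\lambda(p_s),\qquad q=\Lambda(p_t).\tag{3}$$

When every $\mu_k=1$, this reads $x_s=\lambda(1-\rho(1-x_{s-1}))$ with $\rho(z)=e^{-c(1-z)}$, the recursion in Lemma B.1 of Nisioti et al. (2021). They use one symbol for $x_t$ and for the failure probability of a player. Their Theorem 4.1 is stated with the latter, which is $q$.

### C.2. Random means

If the means are random, Theorem 4.1 applies to every realization. If they are independent and identically distributed, one may also compute $q$ from their common law. Lemma A.1 then holds with the same proof, after giving each arm of $\mathcal T$ an independent mean and averaging $f$ over the means.

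For concentration, generate the coins from uniform variables held by the players, and treat the $K$ means as additional inputs. At most one player ever satisfies (1) through a given arm $k$. Setting all other players' coins for $k$ to zero leaves the run unchanged. Doing the same for that one player changes $MZ$ by at most $L$, and the result no longer depends on $\mu_k$.

Changing $\mu_k$ therefore changes $MZ$ by at most $2L$, and the theorem follows with $\eta=1/\big(2L^2(1+4K/M)\big)$.

### C.3. Mean degrees do not determine $\eta$

**Proposition C.1.** *Let $t=1$, $K=2M$ and $\mu_k=1$ for all $k$. For $D\ge1000$, let $\Lambda(x)=(1-\theta)x+\theta x^D$ with $\theta=1/(D-1)$, so that $\bar\Lambda=2$ and $c=1$. If*

$$\mathbb P(Z>q+1/4)\le e^{-\eta M/16}$$

*for all large $M$, then $\eta\le128\ln D/D$.*

*Proof.* By (3), $q=\Lambda(1-e^{-1})<0.64$. Take $M$ divisible by $D$, and let $E$ be the event that the first $r=8M/D$ players all have degree $D$. Then $\mathbb P(E)\ge D^{-r}$.

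Given $E$, these players all miss a given arm with probability $(1-D/K)^r\le e^{-4}$. Any other player therefore succeeds with probability at most $\bar\Lambda e^{-4}$. Hence

$$\mathbb E[1-Z\mid E]\le8/D+2e^{-4}<0.05 .$$

Markov's inequality gives $\mathbb P(Z>0.9\mid E)\ge1/2$, so

$$\mathbb P(Z>q+1/4)\ge\tfrac12e^{-8M\ln D/D}.$$

Comparing exponents as $M\to\infty$ proves the claim. □

Since $\ln D/D\to0$, no positive $\eta$ depending only on $\bar\Lambda$, $c$ and $t$ gives the tail bound for all degree distributions. This rules out the value $1/(544\,\bar\Lambda^{2t-1}c^{2t})$, which equals $1/1088$ throughout this family.
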